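# Multi-scale Kernel Discriminant Analysis : Recovering the Populations from the Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-scale kernel discriminant analysis, an observation is classified with every pair of class bandwidths, and the results are displayed in a two-dimensional plot. As the training sample grows, the plot of P-values turns black and white and records only the winning class. This article shows that, for the Gaussian kernel, the resulting family of plots loses no information. The decisions determine the prior probabilities and both class distributions. This holds in every dimension and for all distributions, without any smoothness, moment or genericity condition, and a bounded range of bandwidths is enough. For populations with bounded supports, any window in which both classes win is enough, however small it is. For finite training samples, the plot of almost any single observation determines its distances to all training points, and $d+1$ plots determine the samples in $R^d$. All these statements fail if the classes are given a common bandwidth. We also obtain a uniqueness theorem for zero crossings of differences of Gaussians that needs no assumption on the rate of decay.

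**Keywords and Phrases :** decision boundary, heat equation, identifiability, posterior probability, scale space, zero crossings.

## 1 Introduction

A kernel classifier estimates each class density by smoothing the training data, multiplies it by the prior probability, and chooses the class with the largest product. Bandwidths that are good for this purpose can be very different from those that are good for density estimation, and it can pay to smooth the classes by different amounts (see e.g., Ghosh and Chaudhuri, 2004; Hall and Kang, 2005). Ghosh, Chaudhuri and Sengupta (2006) therefore proposed to examine all bandwidth pairs $(h_1,h_2)$ together, in the spirit of Chaudhuri and Marron (1999). For each observation they drew a plot of estimated posteriors and a plot of P-values. Their Theorem 2.1 shows that, away from ties, the second plot converges to the indicator of the class with the larger smoothed weighted density.

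That proposal rests on the expectation that many scales carry more information than one. It leads to two questions.

(i) How much information is there? Does the limiting black and white picture retain the posterior probabilities and the strength of the evidence?

(ii) Is anything gained in principle by letting the two bandwidths vary separately?

Posteriors can be recovered from hard decisions when the class weights are varied (see e.g., Langford and Zadrozny, 2005). Here the weights are fixed and unknown, and only the smoothing varies.

The closest earlier work concerns the conjecture of Marr (1982) that an image is determined by the zero crossings of its smoothed Laplacian at different scales. Yuille and Poggio (1985) treated almost all polynomial signals. Hummel and Moniot (1989) obtained uniqueness when gradients along the zero crossings are also given. Meyer found a periodic counterexample (see Jaffard, Meyer and Ryan, 2001). Allen and Kon (2014) proved the conjecture for exponentially decaying functions on the line, gave a sufficient genericity condition in higher dimensions, and showed that uniqueness can fail under algebraic decay. Their method recovers the moments one at a time. It therefore needs light tails and a sequence of scales tending to infinity.

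In this article there are two unknown distributions, and neither needs to have a single moment. We show that the decisions nevertheless determine both. We share with Allen and Kon the idea that a distribution looks Gaussian at a large scale, and with Hummel and Moniot the use of Cauchy data on a zero crossing surface. The new step is that the second bandwidth forces an *elliptic* equation on the surface where a smoothed density peaks as a function of its bandwidth. The maximum principle then gives uniqueness at one finite scale. The local results for bounded populations and for finite samples use different tools, namely factorization of entire functions and a transcendence theorem of Ax (1971). All proofs are given in the Appendix.

## 2 Decision plots with one and with two bandwidths

A *model* $\mathcal M=(\pi_1,\pi_2,F_1,F_2)$ consists of positive priors with sum one and two Borel probability distributions on $R^d$. We call it *bounded* if both supports are bounded, and *finite* if both supports are finite. Empirical distributions of training samples give finite models. Put

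$$G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad u_j(x,t)=\pi_j\int G_t(x-y)\,dF_j(y).$$

Thus $u_j(\cdot,h^2/2)$ is the weighted class density smoothed by the Gaussian kernel with bandwidth $h$. Writing $t_j=h_j^2/2$, define

$$U(x,t_1,t_2)=u_1(x,t_1)-u_2(x,t_2).$$

The *decision* at $(x,h_1,h_2)$ is class 1 if $U>0$, and class 2 otherwise. For fixed $x$, the decision as a function of $(h_1,h_2)$ is the *plot of $x$*.

A set of triples $(x,h_1,h_2)$ is *mixed* if $U$ takes both positive and negative values on it. Such a set of triples *determines* $\mathcal M$ within a family of models if no other member of the family makes the same decisions on it.

A common bandwidth determines very little. Take equal priors, $F_1=N(ae_1,I)$ and $F_2=N(-ae_1,I)$, where $a>0$ and $e_1$ is the first coordinate vector. Whenever $h_1=h_2$, class 1 wins exactly when the first coordinate of $x$ is positive. These decisions do not depend on $a$, although the Bayes risk ranges over $(0,1/2)$. The same is true of point masses at $\pm ae_1$.

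## 3 Recovery of the populations

### 3.1 Arbitrary distributions

**Theorem 3.1 :** *There are positive constants $\varepsilon=\varepsilon(d)$ and $C=C(d,\pi_1)$ such that the following hold for every model $\mathcal M$.*

*(a) Let $D=|x_0-a|>0$, and suppose that $F_j\{y:|y-a|>\varepsilon D\}\le\varepsilon$ for $j=1,2$. Then, for every neighborhood $O$ of $x_0$, the set $O\times[D/C,CD]^2$ determines $\mathcal M$ among all models.*

*(b) If $\pi_1\ne\pi_2$, then $O\times[H,\infty)^2$ determines $\mathcal M$ among all models, for every nonempty open set $O$ and every $H>0$.*

*In particular, two models with the same decisions for all $x$, $h_1$ and $h_2$ are equal.*

The condition in (a) does not restrict the model, since it holds for every sufficiently distant $x_0$. Nothing is assumed about the competing model. The bandwidths required are of the order of a fixed upper quantile of the distance from a center.

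The theorem answers both questions of Section 1. The limiting P-value plots determine the posterior probabilities, the Bayes rule and the Bayes risk. By the example in Section 2, this depends on varying the two bandwidths separately. With more than two classes, the pairwise plots along any spanning tree of the classes determine all the distributions and priors.

### 3.2 Bounded distributions

For bounded populations, the position and the size of the window do not matter.

**Theorem 3.2 :** *Let $\mathcal M$ be a bounded model with $F_1\neq F_2$. Let $O$ be an open ball, and let $I_1,I_2$ be open intervals of bandwidths. If $O\times I_1\times I_2$ is mixed, then it determines $\mathcal M$ among bounded models.*

### 3.3 Zero crossings of differences of Gaussians

For two identical weighted classes, $U$ is the response of the difference of Gaussians filter considered by Marr and Hildreth (1980). The proof of Theorem 3.1 covers signed images as well.

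**Corollary 3.3 :** *Let $\mu$ be a finite signed measure on $R^d$ with nonzero total mass, and let $O$ be any neighborhood of a sufficiently distant point. Suppose that a finite signed measure $\nu$ satisfies $\nu*G_t(x)=\nu*G_{t'}(x)$ whenever $x\in O$ and $\mu*G_t(x)=\mu*G_{t'}(x)$. Then $\nu$ is a constant multiple of $\mu$.*

This is a version of Marr's statement that needs no decay beyond integrability. It uses two free widths, so it does not decide the original one-parameter conjecture.

## 4 Recovery of the training sample

Let $Y_j$ have distribution $F_j$. Call $x$ *exceptional* if $\pi_1^{-1/d}|x-Y_1|$ and $\pi_2^{-1/d}|x-Y_2|$ have the same distribution. For a bounded model with $F_1\ne F_2$, the exceptional points form a Lebesgue null set (see Lemma A.3).

**Theorem 4.1 :** *Let $\mathcal M$ be a finite model with $F_1\ne F_2$.*

*(a) Suppose that $x$ is not exceptional and that $\{x\}\times I_1\times I_2$ is mixed, where $I_1,I_2$ are open intervals. Then every finite model with the same decisions on this set has the same priors and the same distributions of $|x-Y_1|$ and $|x-Y_2|$.*

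*(b) For almost every $(x_0,\ldots,x_d)$, the plots of these $d+1$ points determine $\mathcal M$ among finite models.*

By (a), any two-colored rectangle in the plot of one observation determines the whole grey scale plot of its estimated posteriors. The number $d+1$ in (b) cannot be reduced. Any $d$ points lie in a hyperplane, and reflecting both samples in that hyperplane leaves their plots unchanged.

When there are finitely many possibilities, each decision can be made to yield a full bit of information.

**Corollary 4.2 :** *Consider $K$ distinct bounded models, each with $F_1\ne F_2$. There exist one observation $x$ and one bandwidth $h_1$ such that the decisions at $\lceil\log_2K\rceil$ sequentially chosen values of $h_2$ identify the model. No procedure can guarantee identification with fewer decisions.*

For instance, suppose that the priors and class sizes are known, and that the $N$ training observations are recorded with $b$ bits per coordinate. If the two empirical distributions differ, at most $Ndb$ decisions disclose the training data.

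## 5 Examples showing the limits of the results

• **Nested normal populations :** Take equal priors, $F_1=N(0,\sigma^2I)$ and $F_2=N(0,(\sigma^2+1)I)$, with $\sigma\ge1$. For $|x|<1$, the $N(0,vI)$ density at $x$ is strictly decreasing in $v\ge1$. So class 1 wins exactly when $h_1^2<h_2^2+1$, whatever $\sigma$ is. Hence the condition on $x_0$ in Theorem 3.1(a), the unequal priors in Theorem 3.1(b) and the boundedness in Theorem 3.2 cannot be omitted.

• **Concentric discs :** Let $d=2$, let $F_j$ be uniform on $\{|y|^2\le L_j\}$, and suppose that the numbers $c_j=\pi_j/L_j$ are different. For small $\delta>0$, move a fraction $\delta c_j$ of $F_j$ to the uniform distribution on $\{L_j<|y|^2\le2L_j\}$. With $s=1/(4t)$, the value $u_j(0,t)$ is a fixed multiple of $p_j=c_j(1-e^{-sL_j})$, and the change replaces $p_j$ by $p_j-\delta p_j^2$. The plot of the origin is therefore unchanged. So Theorem 4.1(a) does not extend to bounded models, and the ball in Theorem 3.2 cannot be shrunk to a point.

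Our results concern exact identification. They give no numerical stability, and the bandwidths in Corollary 4.2 may have to be specified very precisely. We have also used the same spherical kernel for both classes, without standardizing each class separately.

## Appendix

Throughout, $\tilde{\mathcal M}$ is a competing model, and $v_j$ and $V$ are its analogues of $u_j$ and $U$. The *heat flow* of a finite signed measure $\mu$ is $\mu*G_t$. It is real analytic on $R^d\times(0,\infty)$, solves $u_t=\Delta u$, tends to zero as $t\to\infty$, and determines $\mu$. The symbols $\nabla$ and $\Delta$ act on $x$. We use $t_j$ in place of $h_j$ when describing windows.

**Lemma A.1 :** *Fix $x$, and suppose that the two models make the same decisions on an open rectangle of pairs $(t_1,t_2)$.*

*(a) At any point of the rectangle where $U=0$ and $(\partial_tu_1,\partial_tu_2)\ne(0,0)$, we have $V=0$.*

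*(b) If the rectangle is mixed, then $U=V=0$ on an analytic arc $t_2=T(t_1)$ with $T'\ne0$.*

**Proof :** In (a), both decisions occur arbitrarily close to the point. Hence $V=0$ there by continuity.

For (b), each $u_j(x,\cdot)$ is positive, analytic and tends to zero, so it is nonconstant on every interval. Its range over the corresponding side of the rectangle is therefore a nondegenerate interval. As $U$ takes both signs, the two ranges share an open interval. Critical values are countable, so there is a common regular value. Now apply the implicit function theorem and (a). ∎

The next proposition is the main step. Put

$$A=\{x:1<|x|<2\},\qquad J=[1/(4d),\,4/d].$$

For $x\in\bar A$, the function $t\mapsto G_t(x)$ has exactly one critical point. It is a nondegenerate maximum at $|x|^2/(2d)$, in the interior of $J$. If a heat flow $u$ is close enough to $G$ in $C^3(\bar A\times J)$, then $u(x,\cdot)$ also has exactly one critical point $t_0(x)$ in $J$. This point is a nondegenerate interior maximum, and it is analytic in $x$.

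**Proposition A.2 :** *There is $\eta=\eta(d)>0$ with the following property. Let $u,v$ be heat flows of finite signed measures, with $\|u-G\|_{C^3(\bar A\times J)}<\eta$. Suppose that, for every $x$ in a nonempty open subset of $A$ and all $t,t'$ near $t_0(x)$,*

$$u(x,t)=u(x,t')\quad\Longrightarrow\quad v(x,t)=v(x,t').\tag{1}$$

*Then $v$ is a constant multiple of $u$.*

**Proof :** *Step 1 : $v$ is a function of $x$ and $u$.* Let $A_0$ be a connected component of $A$ that meets the given open set, so that $A_0=A$ when $d\ge2$. Let $\Sigma$ be the graph of $t_0$ over $A_0$.

Near $\Sigma$ we can write $u=m(x)-\tau(x,t)^2$, where $m(x)=u(x,t_0(x))$ and $(x,\tau)$ are analytic coordinates. By (1), the odd Taylor coefficients of $v$ in $\tau$ vanish for an open set of $x$. They are analytic in $x$, so they vanish on $A_0$. Thus $v=\Theta(x,u)$ near $\Sigma$, for an analytic function $\Theta$.

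Put $w=u_t$, and regard $\rho=\Theta_u(x,u)$ and $\kappa=\Theta_{uu}(x,u)$ as functions of $(x,t)$. Then

$$v_t=\rho w,\qquad \rho_t=\kappa w,\qquad\text{and}\qquad w=\rho_t=\kappa_t=0\ \text{ on }\Sigma.\tag{2}$$

For small $\eta$, neither $w_t$ nor $\nabla w$ vanishes on $\Sigma$, because this is true for $G$ (see Step 4).

*Step 2 : three identities.* Both $w$ and $\rho w$ solve the heat equation. Hence

$$w(\rho_t-\Delta\rho)=2\nabla w\cdot\nabla\rho.\tag{3}$$

Differentiating in $t$ and substituting $\rho_t=\kappa w$, we get

$$w_t\Delta\rho+2\nabla w_t\cdot\nabla\rho+2\kappa|\nabla w|^2
=w(\kappa w_t-4\nabla\kappa\cdot\nabla w)+w^2(\kappa_t-\Delta\kappa).\tag{4}$$

On $\Sigma$ we have $\nabla\rho_t=\kappa\nabla w$ and $\Delta\rho_t=\kappa w_t+2\nabla\kappa\cdot\nabla w$. Differentiating (4) in $t$ and using (2) therefore gives

$$w_{tt}\Delta\rho+2\nabla w_{tt}\cdot\nabla\rho+6w_t\nabla\kappa\cdot\nabla w+6\kappa\nabla w\cdot\nabla w_t=0\quad\text{on }\Sigma.\tag{5}$$

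*Step 3 : an equation on $\Sigma$.* Define

$$r(x)=\rho(x,t_0(x)),\qquad k(x)=\kappa(x,t_0(x)).$$

In Steps 3 and 4, derivatives of $w$, $\rho$ and $\kappa$ are evaluated on $\Sigma$ and regarded as functions of $x$. From (2) and $\nabla t_0=-\nabla w/w_t$, we obtain

$$\nabla r=\nabla\rho,\qquad\nabla k=\nabla\kappa,\qquad\Delta r=\Delta\rho-k|\nabla w|^2/w_t.\tag{6}$$

Let $N=\sum_iN_i\partial_i$ be the vector field on $A_0$ with components $(N_1,\ldots,N_d)=\nabla w$. By (3),

$$Nr=0.\tag{7}$$

Write $f\simeq g$ if $f-g=b\cdot\nabla r$ for some analytic vector field $b$. This relation is preserved by $N$, because (7) gives $N(b\cdot\nabla r)=[N,b\cdot\nabla]r$, and a commutator of vector fields is a vector field.

Put $q=-w_t/(3|\nabla w|^2)$. On $\Sigma$, identity (4) reads $\Delta\rho\simeq-2k|\nabla w|^2/w_t$. Together with (6), this gives

$$k\simeq q\,\Delta r,\qquad\Delta\rho\simeq\tfrac23\Delta r.$$

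It follows that $Nk\simeq(Nq)\Delta r+qN\Delta r$. Substituting in (5) and dividing by $6qw_t$, we find

$$N\Delta r+\lambda\Delta r\simeq0,\qquad
\lambda=\frac{w_{tt}}{9qw_t}+\frac{Nq}{q}+\frac{\nabla w\cdot\nabla w_t}{w_t}.$$

Applying $\Delta$ to (7) gives $N\Delta r\simeq-2\sum_{i,j}(\partial_iN_j)\partial_{ij}r$. Applying $N$ to (7) gives $\sum_{i,j}N_iN_j\partial_{ij}r\simeq0$. Hence, for every constant $\Lambda$,

$$\sum_{i,j}(a_{ij}+\Lambda N_iN_j)\,\partial_{ij}r\simeq0,\qquad
a_{ij}=\lambda\delta_{ij}-\partial_iN_j-\partial_jN_i.\tag{8}$$

The quantities $a_{ij}$ and $N_i$ involve only $u$, through its derivatives of order at most three.

*Step 4 : ellipticity.* First take $u=G$, and put $z=|x|^2/(4t)$ and $\alpha=d/2$. Direct differentiation gives

$$\begin{aligned}
w&=t^{-1}G\,(z-\alpha),\\
w_t&=t^{-2}G\,\{z^2-2(\alpha+1)z+\alpha(\alpha+1)\},\\
w_{tt}&=t^{-3}G\,\{z^3-3(\alpha+2)z^2+3(\alpha+1)(\alpha+2)z-\alpha(\alpha+1)(\alpha+2)\}.
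\end{aligned}$$

The surface $\Sigma$ is given by $z=\alpha$. On it, $n=G/(2t^2)$ is a positive multiple of $|x|^{-d-4}$, and

$$\nabla w=nx,\quad w_t=-2\alpha n,\quad w_{tt}=\frac{8\alpha n}{t},\quad\nabla w_t=\frac{(\alpha-2)n}{t}\,x,\quad q=\frac1{6tn}.$$

In particular, $q$ is a multiple of $|x|^{d+2}$. Therefore

$$\lambda=-\tfrac83n+(d+2)n+(4-d)n=\tfrac{10}3n.$$

For $\xi$ orthogonal to $x$, this yields

$$\sum_{i,j}a_{ij}\xi_i\xi_j=(\lambda-2n)|\xi|^2=\tfrac43\,n|\xi|^2.$$

Since $N$ is radial and nonzero, we can fix $\Lambda$ so large that $(a_{ij}+\Lambda N_iN_j)$ is uniformly positive definite on $\bar A$. By continuity, this remains true for every $u$ allowed in the proposition, once $\eta$ is small. For small $\eta$, the radial component of $N$ also stays positive and bounded away from zero.

*Step 5 : conclusion.* Every point of $A_0$ is joined to the compact set $A_0\cap\{|x|=3/2\}$ by an integral curve of $N$. By (7), $r$ is constant on these curves. So $r$ attains its supremum over $A_0$ at an interior point.

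Equation (8) is elliptic, has locally bounded coefficients, and has no term of order zero. By the strong maximum principle (Gilbarg and Trudinger, 2001, Theorem 3.5), a solution of such an equation on a connected open set is constant if it has an interior maximum. Thus $r$ equals a constant $c$.

Now $W=v_t-cu_t=(\rho-c)w$ solves the heat equation and vanishes to order at least two on $\Sigma$. Suppose that $W\not\equiv0$. Then locally $W=w^pg$, where $p\ge2$ and $g$ is analytic and not identically zero on $\Sigma$. Dividing the heat equation by $w^{p-2}$ gives $p(p-1)|\nabla w|^2g=0$ on $\Sigma$, a contradiction. So $v_t=cu_t$ everywhere. Both flows tend to zero as $t\to\infty$, and hence $v=cu$. ∎

**Proof of Theorem 3.1 :** (a) Translate so that $a=0$. With $L=2D/3$, replace each $u_j$ by

$$L^du_j(Lx,L^2t)=\pi_j\int G_t(x-y/L)\,dF_j(y),$$

and rescale $v_j$ in the same way. Now $|x_0|=3/2$, and we may assume that $O\subset A$. Every derivative of $G$ is bounded on $\{t\ge1/(4d)\}$. Hence, on this region,

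$$\|u_j/\pi_j-G\|_{C^3}\le C_d\int\min(1,|y|/L)\,dF_j(y)\le3C_d\,\varepsilon.\tag{9}$$

Choose $\varepsilon$ so that the right side is less than $\eta$ and less than $g_0/2$, where $g_0=\min_{\bar A\times J}G$. Choose $t^*>4/d$ with

$$(4\pi t^*)^{-d/2}<\tfrac12g_0\min(\pi_1,\pi_2).$$

Then, for $x\in A$, both $u_1(x,t^*)$ and $u_2(x,t^*)$ are smaller than all values of $u_1(x,\cdot)$ and $u_2(x,\cdot)$ on $J$. Choose $C$ so that the given bandwidth range covers $[1/(4d),t^*]$ after rescaling.

Let $m_j(x)=\max_{t\in J}u_j(x,t)$. By continuity, one of the inequalities $m_1\le m_2$ and $m_2\le m_1$ holds throughout a nonempty open set $O'\subset O$. The two cases are symmetric, so assume the first.

Fix $x\in O'$. Let $t\ne t'$ be close to the maximizer of $u_1(x,\cdot)$ in $J$, with $u_1(x,t)=u_1(x,t')=\ell$. Then $u_2(x,t^*)<\ell<m_2(x)$. So $u_2(x,t_2)=\ell$ for some $t_2\in(1/(4d),t^*)$. The derivative $\partial_tu_1$ is nonzero at $t$ and at $t'$, and Lemma A.1(a) gives

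$$v_1(x,t)=v_2(x,t_2)=v_1(x,t').$$

Proposition A.2, applied to $u_1/\pi_1$ and $v_1$, now shows that $v_1=cu_1$.

The same display gives $v_2(x,t_2)=cu_2(x,t_2)$ for uncountably many $t_2$, for each $x\in O'$. So $v_2=cu_2$ by analyticity. Thus $\tilde\pi_j\tilde F_j=c\pi_jF_j$ for both classes, and adding the total masses gives $c=1$.

(b) By symmetry, assume that $\pi_1<\pi_2$. For $(x,t)$ in the compact set $Q=\{|x|\le2\}\times J$, the equation $\pi_2G_T(x)=\pi_1G_t(x)$ has a unique solution $T>|x|^2/(2d)$. This solution is continuous on $Q$, and $\partial_TG_T(x)<0$ there.

Rescale by a large factor $L$. The first bound in (9) tends to zero as $L\to\infty$. By the implicit function theorem, for large $L$ the equation $u_2(x,T)=u_1(x,t)$ has a unique solution $T(x,t)$ close to the preceding one. It is analytic, and $\partial_tu_2<0$ along it.

For large $L$, the rescaled set $O$ meets $\{|x|<2\}$, and all the corresponding original bandwidths exceed $H$. By Lemma A.1(a),

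$$v_1(x,t)=v_2(x,T(x,t))$$

on a nonempty open subset of $Q$. By analyticity this holds throughout the interior of $Q$.

Local uniqueness of $T$ shows that $T(x,t)=T(x,t')$ whenever $t,t'$ are close to each other and $u_1(x,t)=u_1(x,t')$. So (1) holds for $u_1/\pi_1$ and $v_1$, and the proof ends as in (a). ∎

**Proof of Corollary 3.3 :** Normalize $\mu$ to have mass one, and rescale so that the distant point has norm $3/2$. The first bound in (9) holds with $|\mu|$ in place of $F_j$, and it tends to zero as the distance grows. Apply Proposition A.2. ∎

In the remaining proofs the models are bounded. Put $s=1/(4t)$ and

$$E_j(x,s)=\pi_j\int e^{-s|x-y|^2}dF_j(y),$$

and define $\tilde E_j$ similarly. These functions are entire in $s$, positive for real $s$, and analytic in $x$. Up to a common constant, $u_j=s^{d/2}E_j$. We omit $x$ when it is fixed. The arc of Lemma A.1(b) becomes $s_2=S(s)$, with $S$ real analytic and $S'\ne0$. Along it,

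$$s^{d/2}E_1(s)=S^{d/2}E_2(S),\qquad s^{d/2}\tilde E_1(s)=S^{d/2}\tilde E_2(S).\tag{10}$$

**Lemma A.3 :** *If $S$ is affine, then $x$ is exceptional. If $F_1\ne F_2$, the exceptional points form a null set.*

**Proof :** Suppose that $S=as+b$. Squaring the first identity in (10) and continuing analytically, we get

$$s^dE_1(s)^2=(as+b)^dE_2(as+b)^2\quad\text{for all }s.$$

Since $E_2(b)>0$, setting $s=0$ gives $b=0$. Hence $a>0$ and

$$E_1(x,s)=a^{d/2}E_2(x,as)\quad\text{for all }s.\tag{11}$$

Setting $s=0$ again gives $a=(\pi_1/\pi_2)^{2/d}$. With this value of $a$, (11) is equivalent to $x$ being exceptional, by uniqueness of Laplace transforms.

If (11) holds on a set of positive measure, it holds for all $x$ by analyticity. Differentiating at $s=0$ then gives $\mathrm E|x-Y_1|^2=a\,\mathrm E|x-Y_2|^2$ for all $x$. This forces $a=1$, and then (11) gives $F_1=F_2$. ∎

The next lemma is a form of the common right factor construction for entire functions (see e.g., Eremenko and Rubel, 1996).

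**Lemma A.4 :** *Let $f_1,f_2:\mathbb C\to\mathbb C^2$ be nonconstant holomorphic maps with $f_1=f_2\circ S$ near $s_0$, where $S$ is locally biholomorphic. Then there are a holomorphic map $f:\mathbb C\to\mathbb C^2$ and entire functions $\gamma_1,\gamma_2$ such that $f_j=f\circ\gamma_j$ for $j=1,2$, and $\gamma_1=\gamma_2\circ S$ near $s_0$.*

**Proof :** Consider the set of all irreducible germs of analytic curves in $\mathbb C^2$. Their injective Puiseux parametrizations provide complex charts on this set. It is Hausdorff, since two distinct irreducible germs at a point meet only at that point. Its components are thus Riemann surfaces, and the map sending a germ to its base point is holomorphic.

Sending $s$ to the image germ of $f_j$ at $s$ gives a holomorphic lift of $f_j$. By hypothesis, the first lift equals the second composed with $S$ near $s_0$. So both take values in one component.

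This component receives a nonconstant holomorphic map from $\mathbb C$, and it carries a nonconstant holomorphic function. Its universal cover is therefore neither the disc nor the sphere, and so it is $\mathbb C$. Lift both maps to this cover, with equal values at $s_0$ and $S(s_0)$. Let $f$ be the covering map followed by the base point map. ∎

Write $M(r,\Phi)=\max_{|z|=r}|\Phi(z)|$. We use two classical inequalities for entire functions.

* **Pólya (1926) :** There is an absolute constant $c_0>0$ such that $M(r,\Phi\circ\gamma)\ge M(c_0M(r/2,\gamma),\Phi)$ whenever $\gamma(0)=0$.
* **Beurling and Nevanlinna** (see Ransford, 1995, Section 4.5) **:** If $B\ge1$ and $\min_{|z|=r}|\Phi(z)|\le B$ for all $0\le r\le R$, then $\log M(r,\Phi)\le\log B+2\sqrt{r/R}\,\log^+M(R,\Phi)$ for $r\le R$.

**Proof of Theorem 3.2 :** *Step 1 : reduction to arcs.* The set $O'$ of those $x\in O$ for which $\{x\}\times I_1\times I_2$ is mixed is open. Suppose that it is empty. Then the connected set $O$ is covered by the two nonempty relatively closed sets on which $U(x,\cdot,\cdot)\ge0$ and $U(x,\cdot,\cdot)\le0$ throughout the rectangle. At a common point of these sets, $u_1(x,\cdot)$ is constant on an interval, which is impossible. So $O'$ is nonempty.

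Fix a nonexceptional $x\in O'$ such that neither $F_j$ is the point mass at $x$. By Lemma A.3, almost every point of $O'$ qualifies. We have (10) with $S$ not affine. Define

$$\varphi_j(s)=s^dE_j(s)^2,\qquad\psi_j(s)=s^d\tilde E_j(s)^2.$$

These are nonconstant entire functions of exponential type. Moreover, for some $c>0$,

$$|\varphi_j(s)|\le|s|^d\ \ (\mathrm{Re}\,s\ge0),\qquad|\varphi_j(-r)|\ge e^{cr}\ \ (r\text{ large}).\tag{12}$$

Apply Lemma A.4 to $f_j=(\varphi_j,\psi_j)$. It gives nonconstant entire functions $\Phi,\Psi,\gamma_1,\gamma_2$ with

$$\varphi_j=\Phi\circ\gamma_j,\qquad\psi_j=\Psi\circ\gamma_j,\qquad\gamma_1=\gamma_2\circ S\ \text{ on the arc}.$$

*Step 2 : one of the $\gamma_j$ is transcendental.* Suppose that $\gamma_j$ is a polynomial of degree $p\ge2$. As $r\to\infty$, the solutions of $\gamma_j(s)=\gamma_j(-r)$ are $-r\omega+o(r)$, where $\omega^p=1$. One of them has positive real part. There $\varphi_j$ takes the value $\varphi_j(-r)$, which contradicts (12).

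So a polynomial $\gamma_j$ must be affine. Since $S$ is not affine, at least one $\gamma_j$ is transcendental. Call it $\gamma$, and translate the variable of $\Phi$ and $\Psi$ so that $\gamma(0)=0$.

*Step 3 : $\Phi$ and $\Psi$ are polynomials.* For large $r$ we have $c_0M(r/2,\gamma)\ge r^5$. As $\Phi\circ\gamma$ has exponential type, Pólya's inequality gives $\log M(R,\Phi)=O(R^{1/5})$.

Let $\mathrm{Re}\,s\ge0$, and put $R=|\gamma(s)|$ and $B=1+|s|^d$. The curve $\gamma([0,s])$ meets every circle about the origin of radius at most $R$, and $|\Phi|\le B$ on this curve by (12). When $R$ is large, the Beurling–Nevanlinna inequality gives

$$\log M(\sqrt R,\Phi)\le\log B+2R^{-1/4}\log^+M(R,\Phi)\le\log B+1.$$

Since $\Phi$ is nonconstant, $M(\sqrt R,\Phi)$ is at least a constant multiple of $\sqrt R$. Hence $|\gamma(s)|=O(1+|s|^{2d})$ on the closed right half plane.

If $\log M(r,\gamma)=o(r)$, the Phragmén–Lindelöf theorem would show that $\gamma(s)/(1-s)^{2d}$ is bounded on the left half plane. Then $\gamma$ would be a polynomial. So there are $c_1>0$ and $r_i\to\infty$ with $M(r_i,\gamma)\ge e^{c_1r_i}$. Pólya's inequality now gives

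$$\log M(c_0e^{c_1r_i},\Phi)=O(r_i),\qquad\log M(c_0e^{c_1r_i},\Psi)=O(r_i).$$

By Cauchy's estimates, $\Phi$ and $\Psi$ are polynomials.

*Step 4 : moving $x$ far away.* Two polynomials in one variable are algebraically dependent. So, for almost every $x\in O'$, there is an $n$ for which the functions

$$s\mapsto\varphi_1(x,s)^i\,\psi_1(x,s)^k,\qquad i+k\le n,\tag{13}$$

are linearly dependent. Some fixed $n$ works on a set of positive outer measure. The Wronskian of (13) with respect to $s$ is analytic in $x$, so it vanishes identically. Analytic functions with zero Wronskian are linearly dependent. Thus the functions (13) are dependent for every $x\in R^d$.

For all sufficiently distant $x$, the squared distances from $x$ to the supports of $F_1$ and $\tilde F_1$ lie in an interval $[\ell_1,\ell_2]$ with $n\ell_2<(n+1)\ell_1$. A function in (13) with $i+k=p$ is then the Laplace transform of a Schwartz distribution supported in $[2p\ell_1,2p\ell_2]$. These intervals are disjoint for $p=0,\ldots,n$. So each homogeneous part of the linear relation vanishes separately.

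A nonzero homogeneous polynomial in two variables is a product of linear forms. Therefore $\psi_1/\varphi_1$ does not depend on $s$. Positivity and evaluation at $s=0$ give

$$\tilde E_1(x,s)=(\tilde\pi_1/\pi_1)E_1(x,s)$$

for all distant $x$, and hence for all $x$. Thus $v_1=cu_1$ with $c=\tilde\pi_1/\pi_1$. By (10) and analyticity, $v_2=cu_2$ as well. Adding the total masses gives $c=1$. ∎

**Proof of Theorem 4.1 :** We use the following theorem of Ax (1971). If $g_1,\ldots,g_m$, with $m\ge1$, are germs of holomorphic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(g_1,\ldots,g_m,e^{g_1},\ldots,e^{g_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

(a) By Lemmas A.1 and A.3, we have (10) with $S$ not affine. Consider the additive group generated by the squared distances from $x$ to the atoms of $F_1$ and $\tilde F_1$. Let $\alpha_1,\ldots,\alpha_p$ be a $\mathbb Z$-basis of it. Choose $\beta_1,\ldots,\beta_q$ in the same way for the second class, and put

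$$y_i=e^{-\alpha_is},\qquad z_k=e^{-\beta_kS(s)}.$$

Since $S$ is not affine, the functions $\alpha_is$ and $\beta_kS$ are linearly independent over $\mathbb Q$ modulo constants. So $\mathbb C(s,S,y,z)$ has transcendence degree at least $p+q+1$. This is also true, trivially, when $p+q=0$.

The functions $E_1(s)$ and $\tilde E_1(s)$ are Laurent polynomials in $y$, and $E_2(S)$ and $\tilde E_2(S)$ are Laurent polynomials in $z$. By (10), $S^d=s^dE_1(s)^2/E_2(S)^2$. So $S$ is algebraic over $\mathbb C(s,y,z)$. It follows that the $p+q+1$ functions $s,y,z$ are algebraically independent.

The two identities in (10) give $\tilde E_1(s)E_2(S)=E_1(s)\tilde E_2(S)$. This must now be an identity of Laurent polynomials in the independent variables $y$ and $z$. Hence $\tilde E_1/E_1$ and $\tilde E_2/E_2$ equal the same constant. Evaluation at zero shows that this constant is one, because the priors sum to one. Uniqueness of Laplace transforms gives the assertion.

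(b) Almost every choice of $x_1,\ldots,x_d$ consists of affinely independent nonexceptional points. Every full plot is mixed, as one sees by letting either bandwidth tend to infinity. By (a), the atoms of any finite competitor lie in the set $\mathcal Y$ of points $y$ such that, for each $1\le i\le d$, the number $|y-x_i|$ is the distance from $x_i$ to some atom of $\mathcal M$.

At most two points have prescribed distances from $x_1,\ldots,x_d$. So $\mathcal Y$ is finite, and it does not depend on the competitor. Almost every $x_0$ is nonexceptional and has distinct distances to the points of $\mathcal Y$. For such an $x_0$, part (a) determines the mass that each class gives to each point of $\mathcal Y$. ∎

**Proof of Corollary 4.2 :** Fix an open ball $O$. The function $G_t(x-y)$ has negative $t$-derivative for $t>|x-y|^2/(2d)$. So there is a $t'$ such that $\partial_tu_j<0$ on $O\times[t',\infty)$ in all $K$ models. Choose $t''$ so that $u_1(x,t_1)<u_2(x,t')$ in all the models whenever $x\in O$ and $t_1>t''$.

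On $O\times(t'',\infty)\times(t',\infty)$, each model then chooses class 1 exactly when $t_2$ exceeds an analytic threshold $T_{\mathcal M}(x,t_1)>t'$. By Theorem 3.2, different models have different threshold functions. Hence the $K$ thresholds are distinct at almost every $(x,t_1)$, and a binary search in $t_2$ identifies the model.

Conversely, $m$ binary decisions have at most $2^m$ possible outcomes, so $m\ge\log_2K$ is necessary. ∎
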